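# On the Smoothness of the Random Initialization in the Neural Tangent Kernel Theory: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly initialized ReLU network on a domain of $\mathbb R^d$ tends to a Gaussian process $f^{\mathrm{GP}}$ as its width grows. Chen, Li and Lin proved that $f^{\mathrm{GP}}$ lies in the interpolation space $[\mathcal H^{\mathrm{NT}}]^s$ of the neural tangent kernel (NTK) with probability one for $s<\frac3{d+1}$, and with probability zero otherwise. We give a short, self-contained proof of this theorem for all depths and dimensions, including the critical exponent. We expand the covariance in powers of the inner product and show that the monomials of degree $m$ have total squared norm of order $m^{s(d+1)/2}$ when $s\le1$. The threshold is then read off from a numerical series. For $d\ge2$ the proof uses no spherical harmonics, Sobolev spaces, interpolation theorems or regularity of the boundary. The same expansion gives the generalization lower bound $\Omega(n^{-\frac3{d+3}})$ for the infinite-width predictor.

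## 1 Introduction

The NTK theory [11] describes a wide network through two kernels. The random feature kernel (RFK) is the covariance of the output $f^{\mathrm{GP}}$ at initialization, and the NTK drives the training. Learning a target $f^*$ from the starting point $f^{\mathrm{GP}}$ amounts to learning $f^*-f^{\mathrm{GP}}$ from zero. The learning rate is therefore limited by the smoothness of $f^{\mathrm{GP}}$ relative to the NTK.

Chen, Li and Lin [4, Theorem 4.2] showed that this smoothness is exactly $\frac3{d+1}$. This is the central theorem of their paper and the origin of their rate $n^{-\frac3{d+3}}$. The difficulty is that, on a general domain, the two kernels need not share their eigenfunctions. The proof in [4] starts from the spherical harmonic asymptotics of both kernels [3] and identifies both reproducing kernel Hilbert spaces (RKHSs) with Sobolev spaces on the sphere. It then moves them to the domain through charts, compares them by real interpolation, and applies two-sided eigenvalue estimates on general domains [12]. This leads us to ask:

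<p align="center"><i>Can the exponent 3/(d+1) be computed without identifying either RKHS?</i></p>

### 1.1 Our contribution

• *An elementary proof of the smoothness theorem.* We use only the explicit formulas for the kernels and textbook facts. The proof rests on one estimate for monomials (Proposition 4.2). Its upper half follows from $|z|^2=1$ on the sphere and two identities for polynomials. Its lower half follows from covering the sphere by a net. We need no eigenvalue of the RFK, and only an upper bound for those of the NTK.

• *The full range of parameters.* The proof includes two cases that need extra care on the Sobolev route. With one hidden layer, the spherical eigenvalues of odd degree at least three vanish (see [10]). With $d=1$, the theorem includes exponents $s>1$, which real interpolation between $L^2$ and the RKHS does not reach. The first case costs us nothing, and the second is settled by a separate one-dimensional argument.

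• *A direct lower bound.* As a by-product, we bound the generalization error of the infinite-width predictor from below, for every design, target and stopping time.

### 1.2 Related works

Apart from [4], the closest work is that of Holzmüller and Schölpple [10]. They determine the Sobolev smoothness of infinitely wide networks on the sphere for many activations, again from spectral asymptotics. Trace criteria for Gaussian paths to lie in a Hilbert space are classical [8, 13], and Steinwart [17] treats powers of the RKHS of the covariance.

Power series of neural kernels appear in [7]. Chen and Xu [5] obtain the asymptotics of the NTK coefficients by singularity analysis, and Murray et al. [14] use the coefficients to study the spectrum. We need only cruder information on them, which we prove directly.

Several other tools below are also known. The lift to the sphere is used in [1, 4, 12]. Our eigenvalue bound is a case of known bounds for Hölder kernels [6]. The polynomial norm is Bombieri's [2]. Identity (7) is the partial trace formula for symmetric tensors (see [18]), and multiplication by powers of $|z|^2$ is familiar from [16]. Theorem 4.4 is related to average-case lower bounds for noisy information [15]. What we add is the monomial estimate and its use to bypass the identification of the RKHSs.

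## 2 Preliminaries

### 2.1 Model and notations

Let $\mathcal X\subset\mathbb R^d$ be a bounded open set with smooth boundary. Let $\mu$ be a probability measure on $\mathcal X$ whose density is bounded above and away from zero. These are the hypotheses under which the theorem is proved in [4, Appendix C].

The letters $c,C$ denote positive constants that may depend on the dimension, the depth, the measure and $s$. We write $x\asymp y$ if $cy\le x\le Cy$. For power series, $F\succeq G$ means that $F-G$ has nonnegative coefficients. Norms and inner products without a subscript are those of $L^2$.

### 2.2 Reproducing kernel Hilbert space

Consider a bounded continuous positive semidefinite kernel, with RKHS $\mathcal H$ and integral operator $T$ on $L^2$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $T$, with orthonormal eigenfunctions $e_i$. For $s\ge0$, the space $[\mathcal H]^s$ consists of the functions $g$ in the closed span of the $e_i$ such that
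$$\|g\|_s^2:=\sum_i\lambda_i^{-s}\langle g,e_i\rangle^2<\infty .$$

The reproducing property gives $\langle g,Tw\rangle_{\mathcal H}=\langle g,w\rangle$ for $g\in\mathcal H$ and $w\in L^2$. Hence each $g\in\mathcal H$ is orthogonal to $\ker T$. With the representatives $e_i=\lambda_i^{-1}Te_i$, it also shows that the $\sqrt{\lambda_i}\,e_i$ are orthonormal in $\mathcal H$. By Parseval's identity and Bessel's inequality,
$$\|g\|_0=\|g\|,\qquad \|g\|_1\le\|g\|_{\mathcal H}\qquad(g\in\mathcal H).\tag{1}$$

## 3 Network and Neural Tangent Kernel

### 3.1 The two kernels

For $u\in[-1,1]$, let
$$\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\,\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi},$$
so that $\kappa_1'=\kappa_0$. Write $\kappa_1^{(l)}$ for the $l$-th iterate of $\kappa_1$. For a network with $L\ge1$ hidden layers, put
$$K(u)=\sum_{l=0}^L\kappa_1^{(l)}(u)\prod_{j=l}^{L-1}\kappa_0\big(\kappa_1^{(j)}(u)\big),\qquad R(u)=\kappa_1^{(L)}(u).\tag{2}$$
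With $\rho(x)=\sqrt{1+|x|^2}$ and $\phi(x)=(x,1)/\rho(x)\in\mathbb S^d$, the kernels of [4] are
$$K^{\mathrm{NTK}}(x,y)=\rho(x)\rho(y)K(\phi(x)\cdot\phi(y)),\qquad K^{\mathrm{RFK}}(x,y)=\rho(x)\rho(y)R(\phi(x)\cdot\phi(y)).$$
We denote the RKHS of $K^{\mathrm{NTK}}$ by $\mathcal H^{\mathrm{NT}}$, and the continuous centered Gaussian process with covariance $K^{\mathrm{RFK}}$ by $f^{\mathrm{GP}}$.

### 3.2 Passing to the sphere

Let $\nu$ be the image of $\rho^2\mu$ under $\phi$, normalized to have mass one. Since $\mathcal X$ is bounded, $\nu$ has a bounded density on $\mathbb S^d$. Up to constant factors, the map $g\mapsto\rho\cdot(g\circ\phi)$ is unitary from $L^2(\nu)$ onto $L^2(\mu)$ and intertwines the integral operators of $K(z\cdot z')$ and $K^{\mathrm{NTK}}$. It thus matches their interpolation spaces for every $s$. It also sends the centered Gaussian process $f$ with covariance $R(z\cdot z')$ to $f^{\mathrm{GP}}$.

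We may therefore work with $f$. From now on, $\mathcal H$ is the RKHS of $K(z\cdot z')$ on $\mathbb S^d$, and $\lambda_i$, $e_i$ and $\|\cdot\|_s$ refer to this kernel and to $\nu$.

### 3.3 Power series of the kernels

Let $D$ be the set of positive even integers if $L=1$, and the set of all positive integers if $L\ge2$.

**Lemma 3.1** (Coefficients). *The function $K$ is $\frac12$-Hölder on $[-1,1]$. Moreover, $K(u)=\sum_m a_mu^m$ and $R(u)=\sum_m b_mu^m$, with nonnegative summable coefficients such that:*

1. *$a_m\ge(m+1)b_m$ for all $m$;*
2. *$b_m\ge cm^{-5/2}$ for $m\in D$, and $b_m=0$ for $m\notin D\cup\{0,1\}$;*
3. *$\sum_{m\in D}b_mm^\gamma<\infty$ if and only if $\gamma<\frac32$.*

The proof is in Appendix A.1.

## 4 Impact of Initialization

### 4.1 Smoothness of Gaussian process

**Theorem 4.1** (Smoothness of Gaussian process; [4, Theorem 4.2]). *For all $d\ge1$ and $L\ge1$,*
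$$\mathbf P\big(f^{\mathrm{GP}}\in[\mathcal H^{\mathrm{NT}}]^s\big)=\begin{cases}1,&0\le s<\frac3{d+1},\\[2pt]0,&s\ge\frac3{d+1}.\end{cases}$$

For $I=(i_1,\dots,i_m)\in\{1,\dots,d+1\}^m$, write $z_I=z_{i_1}\cdots z_{i_m}$ and $|I|=m$. Since $(z\cdot z')^m=\sum_{|I|=m}z_Iz'_I$, we have $\mathbf E\langle f,e_i\rangle^2=\sum_m b_m\sum_{|I|=m}\langle z_I,e_i\rangle^2$. Therefore
$$\mathbf E\|f\|_s^2=\sum_m b_mA_m(s),\qquad A_m(s):=\sum_{|I|=m}\|z_I\|_s^2.\tag{3}$$

**Proposition 4.2** (Norm of monomials). *For $m\in D$ and $0\le s\le1$,*
$$A_m(s)\asymp m^{s(d+1)/2}.$$
*The lower bound holds for every $s\ge0$.*

By Lemma 3.1(3), the threshold for the series (3) is $s(d+1)/2=3/2$. Appendix A proves the proposition and the theorem.

**Remark 4.3.** For $d\ge2$, the proof uses only that $\nu$ has a bounded density. The theorem thus holds for every $\mu$ with bounded support and bounded density, and also for the bias-free network on the whole sphere.

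### 4.2 Lower bound

As in [4, Section 4.4], we now take spherical data. Let $\nu$ be any probability measure with bounded density on $\mathbb S^d$. Fix points $x_1,\dots,x_n\in\mathbb S^d$ and a square integrable function $f^*$. Let $y_j=f^*(x_j)+\epsilon_j$, where the $\epsilon_j$ are centered, uncorrelated, independent of $f$, and of variance $\sigma^2>0$. The infinite-width predictor solves
$$\frac{\mathrm d}{\mathrm dt}f_t(z)=-\frac1n\sum_{j=1}^nK(z\cdot x_j)\big(f_t(x_j)-y_j\big),\qquad f_0=f.$$

**Theorem 4.4** (Generalization error lower bound). *There is $c=c(d,L,\nu,\sigma)>0$ such that, for every $n\ge1$ and $t\ge0$, with probability at least $1-\exp(-cn^{\frac d{d+3}})$ over the initialization,*
$$\mathbf E_\epsilon\|f_t-f^*\|^2\ge c\,n^{-\frac3{d+3}}.$$

This is the infinite-width form of [4, Theorem 4.4], without its assumptions on the design, the target and the stopping time. The proof is in Appendix B.

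## 5 Discussion

The exponent $\frac3{d+1}$ is a ratio of two numbers. The first, $\frac32$, is the order at which the moments of the coefficients $b_m$ become infinite, and it depends only on the activation. The second, $\frac{d+1}2$, is the growth exponent of the total squared NTK norm of the monomials of degree $m$. Neither depends on the shape of the domain.

The generalization bounds of [4] for networks of finite width also require the convergence of the training dynamics [4, Proposition 3.3]. That step is separate from the smoothness theorem, and we have neither used it nor reproved it.

## Appendix A. Proof of Theorem 4.1

### A.1 Basic properties of NTK and RFK

*Proof of Lemma 3.1.* The function $\kappa_1$ is Lipschitz and $\kappa_0$ is $\frac12$-Hölder, so $K$ is $\frac12$-Hölder by (2).

Integrating the series of $\kappa_0=\frac12+\frac1\pi\arcsin$ gives
$$\kappa_1(u)=\frac1\pi+\frac u2+\sum_{j\ge1}p_ju^{2j},\qquad p_j=\frac{4^{1-j}\binom{2j-2}{j-1}}{\pi\,2j(2j-1)}\asymp j^{-5/2}.$$
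Both $\kappa_0$ and $\kappa_1$ have nonnegative coefficients with sum one, and products and compositions preserve this property. In (2), the term $l=L$ is $R$, and the term $l=0$ is $uR'$ by the chain rule. Hence $K\succeq R+uR'$, which is part 1.

Since $\kappa_1\circ F\succeq F/2$ for each such series $F$, we have $R\succeq c\kappa_1$. If $L\ge2$, we also have $R\succeq c\,\kappa_1\circ\kappa_1\succeq c'\kappa_1^2\succeq c''u\kappa_1$, which covers the odd degrees. This proves part 2, and with it the divergence in part 3.

Finally, $(1-1/M)^m\le\frac12$ for $m\ge M\ge1$, so
$$M\sum_{m\ge M}b_m\le\sum_{m\ge M}a_m\le2\big(K(1)-K(1-1/M)\big)\le CM^{-1/2}.$$
Summing over dyadic ranges of $m$ gives the convergence in part 3. ∎

### A.2 Norm of monomials

*Proof of Proposition 4.2.* For a homogeneous polynomial $P=\sum_{|\alpha|=k}c_\alpha z^\alpha$ on $\mathbb R^{d+1}$, define
$$[P]^2=\frac1{k!}\sum_\alpha\alpha!\,c_\alpha^2=\frac1{k!}P(\partial)P.$$
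By the multinomial theorem, the functions $(a_{|\alpha|}|\alpha|!/\alpha!)^{1/2}z^\alpha$ form a feature map for $K(z\cdot z')$. The RKHS norm of a combination of features is at most the $\ell^2$ norm of its coefficients. So, for finitely many homogeneous polynomials $P_k$ of distinct degrees $k$ with $a_k>0$,
$$\Big\|\sum_kP_k\Big\|_{\mathcal H}^2\le\sum_k\frac{[P_k]^2}{a_k}.\tag{4}$$
In particular, $z_I\in\mathcal H$ whenever $a_{|I|}>0$. Put $q_{m,i}=\sum_{|I|=m}\langle z_I,e_i\rangle^2$. Since $\sum_{|I|=m}z_I^2=1$ on the sphere, (1) shows that, whenever $a_m>0$,
$$\sum_iq_{m,i}=1,\qquad A_m(s)=\sum_iq_{m,i}\lambda_i^{-s}.\tag{5}$$

**Upper bound.** By (5) and Jensen's inequality, $A_m(s)\le A_m(1)^s$ for $0\le s\le1$. It suffices to treat $s=1$.

We need two identities. From $\Delta|z|^{2l}=2l(2l+d-1)|z|^{2l-2}$ we get
$$\big[|z|^{2j}\big]^2=\frac{\Delta^j|z|^{2j}}{(2j)!}=\prod_{l=1}^j\Big(1+\frac d{2l-1}\Big)\le Cj^{d/2}.\tag{6}$$
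From $\sum_{i=1}^{d+1}(\alpha_i+1)=|\alpha|+d+1$ we get, for $P$ homogeneous of degree $k$,
$$\sum_{i=1}^{d+1}[z_iP]^2=\Big(1+\frac d{k+1}\Big)[P]^2.\tag{7}$$
For $m<j\le2m$, applying (7) $m$ times and then (6) gives
$$\sum_{|I|=m}\big[z_I|z|^{2j}\big]^2\le\Big(1+\frac dm\Big)^m\big[|z|^{2j}\big]^2\le Cm^{d/2}.$$

On the sphere we can spread a monomial over $m$ different degrees:
$$z_I=\frac1m\sum_{j=m+1}^{2m}z_I|z|^{2j}.$$
The degrees $m+2j$ lie in $D$ and are at most $5m$, so $a_{m+2j}\ge cm^{-3/2}$ by Lemma 3.1. By (1) and (4),
$$A_m(1)\le\sum_{|I|=m}\|z_I\|_{\mathcal H}^2\le\frac1{m^2}\sum_{j=m+1}^{2m}Cm^{3/2}m^{d/2}=Cm^{(d+1)/2}.$$

**Lower bound.** Let $K_z\in\mathcal H$ be the function $z'\mapsto K(z\cdot z')$. Since $K$ is $\frac12$-Hölder,
$$\|K_z-K_{z'}\|_{\mathcal H}^2=2\big(K(1)-K(z\cdot z')\big)\le C|z-z'|.\tag{8}$$
Choose $N$ points that form a $CN^{-1/d}$-net of $\mathbb S^d$, and let $V$ be the span of the corresponding functions $K_z$. The operator $\int K_z\otimes K_z\,\mathrm d\nu$ on $\mathcal H$ has the nonzero eigenvalues $\lambda_i$. Its trace on a subspace of dimension at most $N$ is at most $\lambda_1+\dots+\lambda_N$, by Ky Fan's principle [9]. Taking its trace on $V^\perp$ and using (8), we find
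$$N\lambda_{2N}\le\sum_{i>N}\lambda_i\le\int\operatorname{dist}_{\mathcal H}(K_z,V)^2\,\mathrm d\nu(z)\le CN^{-1/d}.$$
Thus $\lambda_i\le Ci^{-(d+1)/d}$.

Next, $\nu$ has a bounded density and $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$. Hence, for all $m\ge1$,
$$\sup_z\int|z\cdot z'|^m\,\mathrm d\nu(z')\le C\int_0^{\pi/2}e^{-m\theta^2/2}\theta^{d-1}\,\mathrm d\theta\le C_0m^{-d/2}.\tag{9}$$
Using $2|e_i(z)e_i(z')|\le e_i(z)^2+e_i(z')^2$, we obtain
$$q_{m,i}=\iint(z\cdot z')^me_i(z)e_i(z')\,\mathrm d\nu\,\mathrm d\nu\le C_0m^{-d/2}.$$
So at least half of the mass in (5) lies on indices $i>m^{d/2}/(2C_0)$. For these indices $\lambda_i^{-1}\ge cm^{(d+1)/2}$. Hence $A_m(s)\ge cm^{s(d+1)/2}$ for every $s\ge0$. ∎

### A.3 Smoothness of Gaussian process

A Gaussian vector $G$ in a separable Hilbert space, with any mean and with covariance eigenvalues $\gamma_i$, satisfies
$$\mathbf Ee^{-\|G\|^2/2}\le\prod_i(1+\gamma_i)^{-1/2}\le\Big(1+\sum_i\gamma_i\Big)^{-1/2}.\tag{10}$$
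Indeed, its coordinates in an eigenbasis are independent, and $\mathbf Ee^{-Y^2/2}=(1+\gamma)^{-1/2}e^{-a^2/(2+2\gamma)}$ for $Y\sim N(a,\gamma)$.

*Proof of Theorem 4.1.* By (3) and (5), $\mathbf E\|f\|_0^2=\sum_mb_m=\mathbf E\|f\|^2$. Hence $f$ lies almost surely in the closed span of the $e_i$. It remains to decide whether $\|f\|_s$ is finite.

**Part 1.** Let $s<\frac3{d+1}$ and $s\le1$. The terms $m=0,1$ of (3) are finite because their monomials lie in $\mathcal H$. The remaining terms have a finite sum by Proposition 4.2 and Lemma 3.1(3). Thus $\mathbf E\|f\|_s^2<\infty$, and $\|f\|_s<\infty$ almost surely.

**Part 2.** Let $s\ge\frac3{d+1}$. The same two results give $\mathbf E\|f\|_s^2=\infty$. Apply (10) to the centered Gaussian vector $G_N=(\lambda_i^{-s/2}\langle f,e_i\rangle)_{i\le N}$. Then
$$\mathbf Ee^{-\|f\|_s^2/2}\le\big(1+\mathbf E|G_N|^2\big)^{-1/2}\longrightarrow0\qquad(N\to\infty).$$
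Hence $\|f\|_s=\infty$ almost surely.

This proves the theorem for $d\ge2$, where $\frac3{d+1}\le1$. For $d=1$ only the range $1<s<\frac32$ is left, and Lemma A.1 covers it. ∎

### A.4 The remaining exponents in dimension one

**Lemma A.1.** *If $d=1$ and $0\le s<\frac32$, then $\mathbf E\|f\|_s^2<\infty$.*

*Proof.* Parametrize the circle by the angle. The support $S$ of $\nu$ is a finite union of disjoint nondegenerate compact intervals in $(0,\pi)$. On $S$, the density of $\nu$ is bounded above and away from zero.

**Step 1: the kernels in the angle variable.** For $\theta\in[0,\pi]$,
$$1-\kappa_1(\cos\theta)=\int_0^\theta(1-t/\pi)\sin t\,\mathrm dt=2\theta^2q(\theta)\le1,$$
where $q$ is smooth and positive, with $q(0)=\frac14$. Thus $\psi(\theta):=\arccos\kappa_1(\cos\theta)=2\arcsin\big(\theta\sqrt{q(\theta)}\big)$ is smooth on $[0,\pi]$, with $\psi(0)=0$ and $\psi'(0)=1$. Write $\psi_l$ for its $l$-th iterate. The functions
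$$k(\theta):=K(\cos\theta)=\sum_{l=0}^L\cos\psi_l(\theta)\prod_{j=l}^{L-1}\Big(1-\frac{\psi_j(\theta)}\pi\Big),\qquad r(\theta):=R(\cos\theta)=\cos\psi_L(\theta)$$
are smooth on $[0,\pi]$, and $k'(0)=-L(L+1)/(2\pi)\ne0$.

The Fourier coefficients $\hat r_j$ of $R(\cos\theta)$ are nonnegative, since $b_m\ge0$. The derivative $r'=-R'(\cos\theta)\sin\theta$ vanishes at $0$ and $\pi$, so four integrations by parts give $\hat r_j\le C/(1+j^4)$.

**Step 2: a representation of smooth functions.** Let $W$ be the Sobolev space of functions on $S$ with two derivatives in $L^2$, and let $Y=L^2(S)\oplus\mathbb R^{\partial S}$. We claim that
$$\Phi(w,\xi)(x)=\int_Sk(|x-y|)w(y)\,\mathrm dy+\sum_{a\in\partial S}\xi_a\,k(|x-a|)$$
defines an isomorphism from $Y$ onto $W$. In the interior of $S$,
$$\Phi(w,\xi)''(x)=2k'(0)w(x)+\int_Sk''(|x-y|)w(y)\,\mathrm dy+\sum_{a\in\partial S}\xi_a\,k''(|x-a|).$$
Identify $W$ with $Y$ through $g\mapsto(g'',g|_{\partial S})$. Then $\Phi-2k'(0)\,\mathrm{Id}$ is the sum of a Hilbert–Schmidt operator and an operator of finite rank. By the Fredholm alternative, it suffices to show that $\Phi$ is injective.

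Suppose that $\Phi(w,\xi)=0$, and integrate this identity against the signed measure $\omega=w\,\mathrm dy+\sum_a\xi_a\delta_a$. This gives $\sum_ma_m\sum_{|I|=m}\big(\int z_I\,\mathrm d\omega\big)^2=0$. Since $a_m>0$ for all even $m$, the measure $\omega$ annihilates the even polynomials. These separate the points of an open half circle, so $\omega=0$ by the Stone–Weierstrass theorem. The claim follows.

**Step 3: the variances.** Let $v_i=\mathbf E\langle f,e_i\rangle^2$ and $g(x)=\int R(\cos(x-y))e_i(y)\,\mathrm d\nu(y)$. With $\eta_j=\int e^{-\mathrm ijy}e_i(y)\,\mathrm d\nu(y)$, Step 1 gives
$$v_i=\langle g,e_i\rangle=\sum_j\hat r_j|\eta_j|^2,\qquad \|g\|_W^2\le C\sum_j(1+j^4)\hat r_j^2|\eta_j|^2\le Cv_i.$$
By Step 2, $g=\Phi(w,\xi)$ on $S$ with $\|(w,\xi)\|_Y\le C\sqrt{v_i}$. The eigenvalue equation now gives
$$v_i=\lambda_i\Big(\int_Swe_i\,\mathrm dy+\sum_{a\in\partial S}\xi_ae_i(a)\Big).$$
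By the Cauchy–Schwarz inequality, $v_i\le C\lambda_i^2\big(1+\sum_{a\in\partial S}e_i(a)^2\big)$. With $F(x)=\sum_i\lambda_i^{2-s}e_i(x)^2$, we conclude that
$$\mathbf E\|f\|_s^2\le C\Big(\int F\,\mathrm d\nu+\sum_{a\in\partial S}F(a)\Big).$$

**Step 4: $F$ is bounded.** Fix $x\in S$ and $0<\varepsilon\le1$. Put $h=\sum_{\lambda_i\ge\varepsilon^2}e_i(x)e_i$ and $\Lambda=\sum_{\lambda_i\ge\varepsilon^2}e_i(x)^2$. Then $h(x)=\|h\|^2=\Lambda$ and $\|h\|_{\mathcal H}^2\le\Lambda/\varepsilon^2$.

By (8), $|h(x)|\le|h(y)|+C\sqrt\varepsilon\,\|h\|_{\mathcal H}$ for all $y\in S$ with $|y-x|\le\varepsilon$. These points have $\nu$-measure at least $c\varepsilon$. Averaging over them gives $\Lambda\le C\sqrt{\Lambda/\varepsilon}$, that is, $\Lambda\le C/\varepsilon$. Grouping the eigenvalues by the levels $\varepsilon=2^{-l}$, we get
$$F(x)\le C\sum_{l\ge0}4^{-l(2-s)}2^l,$$
which is finite for $s<\frac32$. ∎

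## Appendix B. Proof of Theorem 4.4

The flow is linear, so $f_t=f+\sum_j(y_j-f(x_j))w_j$ for deterministic functions $w_j\in L^2(\nu)$. Hence
$$\mathcal E:=\mathbf E_\epsilon\|f_t-f^*\|^2=\|G\|^2+v,$$
where
$$G=f-f^*-\sum_j(f-f^*)(x_j)\,w_j,\qquad v=\sigma^2\sum_j\|w_j\|^2.$$
Let $\Sigma$ be the covariance operator of the Gaussian vector $G$, with eigenvalues $\gamma_i$.

We keep only the high degrees of $R$. By Lemma 3.1, for every integer $M\ge1$,
$$R\succeq B:=c\sum_{m\ge M,\ m\text{ even}}m^{-5/2}u^m.$$
Put $\tau=B(1)\asymp M^{-3/2}$ and $\beta=C_0\tau M^{-d/2}$. Choose $M\asymp n^{2/(d+3)}$ large enough that $n\beta\le\sigma^2/2$.

Let $T_B$ be the integral operator of $B(z\cdot z')$, and let $B_j(z)=B(z\cdot x_j)$. Since $|B(u)|\le\tau|u|^M$, inequality (9) gives
$$\operatorname{tr}T_B=\tau,\qquad\|T_B\|_{\mathrm{op}}\le\beta,\qquad\|B_j\|^2\le\tau\beta.$$

The operator $\Sigma$ depends linearly on the covariance kernel of $f$, and it is positive semidefinite whenever that kernel is. Replacing $R$ by $B$ and dropping the positive term that is quadratic in the $w_j$, we get
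$$\Sigma\ge T_B-\sum_j(w_j\otimes B_j+B_j\otimes w_j).$$
Let $N$ be the number of eigenvalues $\gamma_i>\beta$, and let $Q$ be the projection onto the orthogonal complement of their eigenvectors. Then $\operatorname{tr}(QT_B)\ge\tau-N\beta$, and so
$$\sum_i\min(\gamma_i,\beta)=N\beta+\operatorname{tr}(Q\Sigma)\ge\tau-2\sum_j\|w_j\|\|B_j\|\ge\tau-v-\frac{n\tau\beta}{\sigma^2}\ge\frac\tau2-v.$$

Now apply the first inequality of (10) to $G/\sqrt\beta$, and use $\log(1+x)\ge\frac12\min(x,1)$ for $x\ge0$:
$$\mathbf Ee^{-\mathcal E/(2\beta)}\le\exp\Big(-\frac v{2\beta}-\frac1{4\beta}\sum_i\min(\gamma_i,\beta)\Big)\le e^{-\tau/(8\beta)}.$$
By Markov's inequality, $\mathbf P(\mathcal E\le\tau/8)\le e^{-\tau/(16\beta)}$. Since $\tau\asymp n^{-3/(d+3)}$ and $\tau/\beta\asymp n^{d/(d+3)}$, the theorem follows. ∎
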